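# A short proof of the barycenter theorem for the graph partitioning problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Wolkowicz and Zhao that determines the minimal face for their semidefinite programming, SDP, relaxation of the graph partitioning problem, GP. For $n\geqslant2$ nodes and subsets of arbitrary positive sizes, the theorem gives the entries, rank, null space and range of the barycenter of the lifted partitions. The entries follow from symmetry. The other three parts follow together, because each vector of the proposed basis for the range is either the mean of the lifted partition vectors or the difference of two of them. No Schur complement, Kronecker factorization or polyhedral theory is needed.

*MSC:* 90C22; 90C27

*Keywords:* Graph partitioning; Semidefinite programming relaxations; Minimal face; Barycenter

## 1. Introduction

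In this paper we simplify the proof of the main theorem of Wolkowicz and Zhao [6, Theorem 3.1]. Their SDP relaxation of GP has no positive-definite feasible point. The theorem describes one feasible point, the *barycenter*, whose range determines the smallest face of the semidefinite cone that contains the feasible set. Restricting the relaxation to this face restores strict feasibility.

We prove all four parts of the theorem, for $n\geqslant2$ and any positive subset sizes. One part needs a correction in wording. The $n+k$ vectors called a basis for the null space in [6] do span it, but its dimension is $n+k-1$, as the proof there also shows. We prove that deleting any one of them leaves a basis.

### 1.1. Background

Let $\bar m=(m_1,\dots,m_k)^{\mathrm t}$ be a vector of positive integers with sum $n\geqslant2$. GP asks for a division of the $n$ nodes of a weighted graph into sets of sizes $m_1,\dots,m_k$ that cuts the least edge weight. We record a partition by the matrix $X$ with $x_{ij}=1$ when node $i$ lies in set $j$, and $x_{ij}=0$ otherwise. The set of *partition matrices* is thus

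$$\mathscr F_k=\{X\in\{0,1\}^{n\times k}:\ Xe_k=e_n,\ X^{\mathrm t}e_n=\bar m\},$$

where $e_s$ is the vector of $s$ ones. The cut has weight $\frac12\operatorname{trace}X^{\mathrm t}LX$, where $L$ is the Laplace matrix of the graph.

We know of two routes to the minimal face. The proof in [6], which parallels work on the quadratic assignment problem [7], finds the entries of the barycenter by counting partitions in four cases. It then takes a Schur complement, factors it as a Kronecker product, and determines the null spaces of the factors.

The second route is polyhedral, and is suggested in [6, Remark 3.1]. Tunçel [5] showed that knowing the affine hull of the feasible set of a combinatorial problem leads to a Slater point for its relaxation; see also [2] and, more recently, [3]. De Meijer et al. [4, Theorem 1] use total unimodularity to identify the convex hull of $\mathscr F_k$ with a transportation polytope, and compute its dimension. They then apply Tunçel's theorem in the case $k=2$ [4, Theorem 4]. This route does not give the entries of the barycenter.

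Our ingredients are familiar ones. The link between the range of an average of lifted points and the span of those points is the idea of [5]. Exchanging two assignments is a classical device for characterizing constant objective functions; see e.g. [1, Theorem 2.6] and the history given there. The symmetry argument is the usual one for sampling without replacement. Our dimension count is the standard one for matrices with prescribed line sums, and a version of it appears in [4].

The simplification comes from noticing that the columns of the block $V_k\otimes V_n$ in the basis of [6] are themselves exchanges of two nodes. This removes both the matrix factorization of the first route and the integrality theorem of the second.

### 1.2. Outline

Section 2 recalls the relaxation. The theorem and its complete proof are in Section 3. In Section 4 we deduce the reduced relaxation of [6] and its strictly feasible points, assuming nonnegative weights for the dual point. We conclude in Section 5.

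## 2. The unreduced SDP relaxation

For $X\in\mathscr F_k$, let

$$y_X:=\begin{pmatrix}1\\ \operatorname{vec}(X)\end{pmatrix}\in\Re^{nk+1},$$

where vec stacks the columns. We index the coordinates by $0$ and by the pairs $(i,j)$, with $i$ a node and $j$ a set. Define

$$T:=\begin{bmatrix}T_2\\ T_1\end{bmatrix}:=\begin{bmatrix}-\bar m&I_k\otimes e_n^{\mathrm t}\\ -e_n&e_k^{\mathrm t}\otimes I_n\end{bmatrix}.$$

For a scalar $\tau$ and an $n\times k$ matrix $B$,

$$T\begin{pmatrix}\tau\\ \operatorname{vec}(B)\end{pmatrix}=0\quad\Longleftrightarrow\quad B^{\mathrm t}e_n=\tau\bar m,\quad Be_k=\tau e_n.\tag{2.1}$$

In particular, $Ty_X=0$ for every $X\in\mathscr F_k$.

The relaxation of [6] is

$$\text{(RGP)}\qquad\begin{array}{ll}\min&\operatorname{trace}L_AY\\ \text{s.t.}&\operatorname{diag}(Y)=Y_{:0},\\ &\operatorname{trace}D_1Y=\operatorname{trace}D_2Y=0,\\ &\mathscr G_J(Y)=0,\quad Y_{00}=1,\quad Y\succcurlyeq0,\end{array}$$

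where

$$L_A:=\begin{bmatrix}0&0\\0&\frac12I_k\otimes L\end{bmatrix},\qquad D_1:=T_1^{\mathrm t}T_1,\qquad D_2:=T_2^{\mathrm t}T_2.$$

The *gangster operator* $\mathscr G_J$ keeps the entries in the positions $J=\{((i,j),(i,q)):j\neq q\}$ and sets the rest to zero. The feasible set $\mathscr F$ of (RGP) is convex and contains every matrix $y_Xy_X^{\mathrm t}$.

## 3. Geometry

We write $\mathscr R$ and $\mathscr N$ for range and null space, and $E_n$ for the $n\times n$ matrix of ones. As in [6], let

$$V_s:=\begin{bmatrix}I_{s-1}\\ -e_{s-1}^{\mathrm t}\end{bmatrix},\qquad \hat V:=\begin{bmatrix}1&0\\ \frac1n\bar m\otimes e_n&V_k\otimes V_n\end{bmatrix}.$$

The columns of $V_s$ are $u_i-u_s$ for $i<s$, where $u_i$ is the $i$th unit vector. The matrix $\hat V$ has $r:=(k-1)(n-1)+1$ columns.

**Theorem 3.1** (Wolkowicz and Zhao [6]). *Let $m_1,\dots,m_k$ be positive integers with sum $n\geqslant2$, and let*

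$$\hat Y:=\frac1{|\mathscr F_k|}\sum_{X\in\mathscr F_k}y_Xy_X^{\mathrm t}$$

*be the barycenter. Partition it into blocks $\hat Y_{[jq]}$, $0\leqslant j,q\leqslant k$, according to the sizes $1,n,\dots,n$. Then:*

1. *$\hat Y_{00}=1$ and, for $1\leqslant j,q\leqslant k$,*

$$\hat Y_{[j0]}=\frac{m_j}{n}e_n,\qquad \hat Y_{[jq]}=\frac{\delta_{jq}m_j}{n}I_n+\frac{m_jm_q-\delta_{jq}m_j}{n(n-1)}(E_n-I_n);$$

2. *$\operatorname{rank}(\hat Y)=(k-1)(n-1)+1$;*

3. *the rows of $T$ span $\mathscr N(\hat Y)$, and deleting any one of them leaves a basis;*

4. *the columns of $\hat V$ are a basis for $\mathscr R(\hat Y)$.*

**Proof.** *Entries.* Clearly $\hat Y_{00}=1$. The blocks $\hat Y_{[j0]}$ and $\hat Y_{[jq]}$ are the averages of $X_{:j}$ and $X_{:j}X_{:q}^{\mathrm t}$. Relabelling the nodes permutes $\mathscr F_k$, and so leaves these averages unchanged. Hence $\hat Y_{[j0]}$ is a constant vector, and $\hat Y_{[jq]}$ is constant on its diagonal and constant off it. For every $X$, the entries of $X_{:j}$ sum to $m_j$, while $X_{:j}X_{:q}^{\mathrm t}$ has trace $\delta_{jq}m_j$ and entry sum $m_jm_q$. These totals determine the three constants, which gives 1.

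*Range.* We claim that

$$\mathscr R(\hat V)\ \subseteq\ \operatorname{span}\{y_X:X\in\mathscr F_k\}\ =\ \mathscr R(\hat Y)\ \subseteq\ \mathscr N(T).\tag{3.1}$$

The equality is $\mathscr R(M)=\mathscr R(MM^{\mathrm t})$ for the matrix $M$ with columns $y_X$. The last inclusion then follows from $Ty_X=0$.

The first column of $\hat V$ is the average of the $y_X$, by 1. Every other column has the form

$$v=\begin{pmatrix}0\\ (u_j-u_k)\otimes(u_i-u_n)\end{pmatrix},\qquad i<n,\ j<k.$$

Since $m_j,m_k\geqslant1$, some partition $X$ has node $i$ in set $j$ and node $n$ in set $k$. Exchange these two nodes to get $X'$. Then $X-X'=(u_i-u_n)(u_j-u_k)^{\mathrm t}$, so $v=y_X-y_{X'}$. This proves (3.1).

*Dimension.* Call the $r$ coordinates $0$ and $(i,j)$, $i<n$, $j<k$, *free*. The free rows of $\hat V$ form the matrix $\left[\begin{smallmatrix}1&0\\ *&I\end{smallmatrix}\right]$, so the $r$ columns of $\hat V$ are independent. By (2.1), a vector in $\mathscr N(T)$ is determined by its free coordinates: the column sums give $b_{nj}$ for $j<k$, and the row sums then give the last column of $B$. Thus $\dim\mathscr N(T)\leqslant r$, and equality holds throughout (3.1). This gives 2 and 4.

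Taking orthogonal complements, $\mathscr N(\hat Y)=\mathscr R(T^{\mathrm t})$, and this space has dimension $nk+1-r=n+k-1$. The first $k$ rows of $T$ have the same sum as the last $n$ rows. So any one row can be deleted without changing the span, which gives 3. □

**Remark 3.1.** The proof of parts 2–4 does not use the formula for $\hat Y_{[jq]}$, on which the rank computation in [6] rests. Nor does it use the convex hull of $\mathscr F_k$. Vectors with four nonzero entries, like $v$, occur in [4] as solutions of the homogeneous line-sum equations, and total unimodularity connects those equations to the partitions. Here the identity $v=y_X-y_{X'}$ makes that connection directly.

**Remark 3.2.** Positivity of the sizes is implicit in [6] and cannot be dropped. For $\bar m=(n,0)^{\mathrm t}$ there is only one partition, so $\hat Y$ has rank $1$ rather than $n$.

Let $\mathscr P$ be the cone of positive-semidefinite matrices of order $nk+1$. A convex subcone $K$ is a *face* if $Y,Y'\in\mathscr P$ and $Y+Y'\in K$ imply $Y,Y'\in K$.

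**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the minimal face of $\mathscr P$ containing $\mathscr F$ is*

$$K:=\{Y\in\mathscr P:\operatorname{trace}D_1Y=\operatorname{trace}D_2Y=0\}=\{\hat VZ\hat V^{\mathrm t}:Z\succcurlyeq0\}.$$

**Proof.** For $Y\in\mathscr P$ and $l=1,2$, we have $\operatorname{trace}D_lY=\|T_lY^{1/2}\|_F^2\geqslant0$. Hence $K$ is a face, and it consists of those $Y\in\mathscr P$ with $\mathscr R(Y)\subseteq\mathscr N(T)=\mathscr R(\hat V)$. This gives the second description.

We have $\hat Y\in\mathscr F\subseteq K$. If $Y\in K$, then $\mathscr R(Y)\subseteq\mathscr R(\hat Y)$, so $\hat Y-\varepsilon Y\succcurlyeq0$ for small $\varepsilon>0$. Therefore every face that contains $\hat Y$ also contains $Y$. □

## 4. The reduced semidefinite relaxation

We keep the assumptions of Theorem 3.1. By Corollary 3.1, we may substitute $Y=\hat VZ\hat V^{\mathrm t}$ in (RGP) and drop the two trace constraints. Note that $Y_{00}=Z_{00}$. The constraint on the diagonal can also be dropped, since $T_1Y=0$ and $\mathscr G_J(Y)=0$ give

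$$Y_{0,(i,j)}=\sum_{q=1}^kY_{(i,q),(i,j)}=Y_{(i,j),(i,j)}.$$

Thus (RGP) is equivalent to the final relaxation of [6],

$$\min\{\operatorname{trace}(\hat V^{\mathrm t}L_A\hat V)Z:\ \mathscr G_J(\hat VZ\hat V^{\mathrm t})=0,\ Z_{00}=1,\ Z\succcurlyeq0\}.\tag{4.1}$$

With $\bar J=J\cup\{(0,0)\}$, the dual is

$$\max\{W_{00}:\ \hat V^{\mathrm t}\mathscr G_{\bar J}(W)\hat V\preccurlyeq\hat V^{\mathrm t}L_A\hat V\}.\tag{4.2}$$

We now recover the strictly feasible points of [6, Theorems 4.1 and 4.2].

**Theorem 4.1.** *Let $\bar m_{k-1}=(m_1,\dots,m_{k-1})^{\mathrm t}$. Then*

$$\hat Z=\begin{bmatrix}1&0\\0&\dfrac{1}{n^2(n-1)}\bigl(n\operatorname{Diag}(\bar m_{k-1})-\bar m_{k-1}\bar m_{k-1}^{\mathrm t}\bigr)\otimes(nI_{n-1}-E_{n-1})\end{bmatrix}$$

*is positive definite and feasible for* (4.1).

**Proof.** Write $y_X=\hat Vz_X$, and let $Z$ be the average of the matrices $z_Xz_X^{\mathrm t}$. Then $Z\succcurlyeq0$ and $\hat VZ\hat V^{\mathrm t}=\hat Y$. So $Z$ is feasible and has full rank $r$.

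Reading off the free coordinates shows that $z_X$ has the entries $1$ and $x_{ij}-m_j/n$, for $i<n$, $j<k$. Part 1 of Theorem 3.1 now gives $Z_{00}=1$, $Z_{0,(i,j)}=0$ and

$$Z_{(i,j),(p,q)}=\hat Y_{(i,j),(p,q)}-\frac{m_jm_q}{n^2}=\frac{(n\delta_{jq}m_j-m_jm_q)(n\delta_{ip}-1)}{n^2(n-1)}.$$

Hence $Z=\hat Z$. □

The next result assumes $L\succcurlyeq0$. This holds for nonnegative edge weights, and is also used in [6].

**Theorem 4.2.** *If $L\succcurlyeq0$ and $\alpha\leqslant-n$, then*

$$\hat W=\begin{bmatrix}\alpha&0\\0&(E_k-I_k)\otimes I_n\end{bmatrix}$$

*is strictly feasible for* (4.2).

**Proof.** We have $\mathscr G_{\bar J}(\hat W)=\hat W$. Let $y=(\tau,\operatorname{vec}(B)^{\mathrm t})^{\mathrm t}$ be a nonzero vector in $\mathscr R(\hat V)=\mathscr N(T)$. Then $Be_k=\tau e_n$, so $B\neq0$ and

$$y^{\mathrm t}\hat Wy=\alpha\tau^2+\|Be_k\|^2-\|B\|_F^2=(\alpha+n)\tau^2-\|B\|_F^2<0\leqslant y^{\mathrm t}L_Ay.$$

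Since $\hat V$ has independent columns, $\hat V^{\mathrm t}(L_A-\hat W)\hat V$ is positive definite. □

## 5. Conclusion

We have proved the barycenter theorem for $n\geqslant2$ and arbitrary positive subset sizes, using only permutations of the nodes and elementary linear algebra. Invariance under relabelling gives the entries of the barycenter. The mean and the exchanges with the last node give a basis for its range. The minimal face and the reduced relaxation then follow directly.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\mathscr F_k$ | set of partition matrices, of size $n!/(m_1!\cdots m_k!)$ |
| $\mathscr F$ | feasible set of (RGP) |
| $e_s$, $E_s$, $I_s$ | vector of ones, matrix of ones and identity, of order $s$ |
| $u_i$ | $i$th unit vector |
| $\delta_{jq}$ | $1$ if $j=q$, and $0$ otherwise |
| $X_{:j}$ | column $j$ of $X$ |
| diag, Diag | diagonal of a matrix; diagonal matrix of a vector |
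| $\otimes$ | Kronecker product |
| $\lVert\cdot\rVert_F$ | Frobenius norm |
| $\mathscr R$, $\mathscr N$ | range and null space |
| $r$ | $(k-1)(n-1)+1$ |
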